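# When Is Local Side Information Nearly Global? Bayesian Learning of Slip Rates in Grid-Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**— Local side information bounds the difference between the dynamics of states within an observation radius of each other. In the worst case, these bounds add up over distance. We ask what they imply for a Bayesian agent. We consider a grid-world $S$ with one unknown slip rate per state-action pair, and condition independent uniform priors on a common local bound $\Delta$. On a square grid where the observation disk has $n_V\ge C\log|S|$ cells, we prove that with high probability all slip rates of a given action are within $\Delta(1+O(\log^{3/2}|S|/n_V))$ of each other. A polylogarithmic radius thus makes the local bound global, up to a factor $1+o(1)$, while $n_V=O(\log|S|)$ does not. For other regular regions and sufficiently large $n_V$, we determine the relative excess within a logarithmic factor in terms of electrical resistance. When this excess is small, the agent learns the whole model to accuracy $2\Delta$ from a number of samples independent of $|S|$. For small $\Delta$, a worst-case guarantee needs a number proportional to $|S|/n_V$.

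**Index Terms**— Markov decision processes, side information, Bayesian learning, random Lipschitz functions

## I. Introduction

We consider a rover in a region that has been surveyed, for instance from the air, by a sensor that compares nearby cells. The survey reveals no transition probabilities. It only certifies that cells within distance $\lambda$ of each other have dynamics differing by at most $\Delta$.

Thangeda, Ornik, and Topcu [1] call bounds of this kind *local side information*. They contrast it with *prior information*, which covers all pairs of states, and show that it yields fewer indirect samples. Their sample bound is stated relative to a Bayesian agent, and only for prior information. That agent uses the side information to update its counts, but it does not condition its belief on the bounds being true.

We ask what happens if it does. The triangle inequality allows two states at distance $L$ to differ by about $\Delta L/\lambda$, so one might expect the agent to know little about distant states. Our results concern the model with one unknown slip rate per state-action pair and independent uniform priors. Let $n_V\approx\pi\lambda^2$ be the size of the observation disk. Let $\rho$ be the largest effective resistance between two parts of a regular region, as defined in Section II.

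- If $n_V\ge C\log|S|$, then with high probability the slip rates of a given action differ by at most $\Delta(1+O(\sqrt\rho\,\log|S|/n_V))$ over the whole region (Theorem 1). A square has $\rho=O(\log|S|)$, so $\lambda\gg\log^{3/4}|S|$ gives $(1+o(1))\Delta$.
- When this relative excess is small, it is of the right order within a factor $\log|S|$. A radius $\lambda=O(\log^{1/2}|S|)$ does not give $(1+o(1))\Delta$ (Theorem 2).
- When the excess is small, pooling $O(|A|\Delta^{-2}\log(2|A|/\delta))$ samples, with every action tried equally often, estimates all slip rates to within $2\Delta$. The samples can be taken anywhere (Theorem 3). For $\Delta\le1/20$, the same accuracy in the worst case costs $\Omega(|S||A|/(n_V\Delta^2))$ samples (Proposition 2).

The first statement says that almost all environments, by volume, that satisfy the local bounds nearly satisfy the global ones. It is also a caution. A belief that looks uninformative practically rules out a terrain that changes steadily.

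### A. Previous Work

Indirect sampling was introduced in [2], and near-Bayesian exploration under independent Dirichlet priors in [3]. Worst-case bounds for learning with a similarity metric scale with a covering number [4]. Cluster priors [5] and correlation priors [6] share information between states by design. Here the only dependence comes from the side information.

For each action, our belief is a uniformly random real-valued Lipschitz function on a graph. On the planar nearest-neighbor lattice, such functions have diverging fluctuations [7]. Flatness is known for integer-valued functions in high dimension [8] and on expanders [9].

The closest results concern a cycle of layers with complete bipartite connections. Benjamini, Yadin, and Yehudayoff [10] prove flatness of homomorphisms there at logarithmic degree. Işık and Park [11] treat integer $M$-Lipschitz functions on $n$ layers at degree $\gg M^2\log(Mn)$. Their condition fails in the real-valued limit $M\to\infty$, where small displacements can accumulate from layer to layer. Our main task is to control this accumulation with the correct dependence on the degree. We know of no earlier proof of oscillation $1+o(1)$ for real-valued functions on a two-dimensional lattice of polylogarithmic degree.

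We borrow several techniques. Lemma 1 uses the cluster reflections presented by Cohen-Alloro and Peled [12]. Lemma 2 follows the variance representation of Helffer and Sjöstrand [13], and Klartag's use of the Neumann problem along coordinate chords [14]. Theorem 2(a) is a continuous form of counting arguments in [10], [11]. Theorem 2(b) is an argument of Mermin–Wagner type, as is [7].

### B. Organization

Section II defines the model. Section III derives global similarity from local side information, and Section IV gives lower bounds. Section V draws the consequences for learning.

## II. Preliminaries and Problem Statement

### A. Grid-World Formulation

The state space is a finite set $S\subset\mathbb Z^2$ with Euclidean distance $d$, and $A$ is a finite action set. When action $a$ is taken at $s$, the rover slips with an unknown probability $\theta(s,a)$. It then moves according to a known distribution on $S$. Otherwise it reaches a known intended state in $S$. The agent observes whether it slipped.

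The visible set is $\mathcal V(s)=\{\bar s\in S:0<d(s,\bar s)\le\lambda\}$, and $n_V$ is the number of nonzero lattice points of norm at most $\lambda$. Throughout, $\lambda\ge64$ and $0<\Delta\le1/2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### B. Side Information and the Belief

We compare states by matching intended moves with intended moves and slips with slips. The local side information is

$$|\theta(s,a)-\theta(\bar s,a)|\le\Delta\qquad\text{for all }s\in S,\ \bar s\in\mathcal V(s),\ a\in A.\tag{1}$$

The *belief* is the law of independent uniform variables $\theta(s,a)\in[0,1]$ conditioned on (1).

### C. Regular Regions

*Definition 1 (regular region):* Partition each coordinate axis into intervals of between $\lambda/8$ and $\lambda/4$ cells. Products of two such intervals are *tiles*, and tiles sharing a side are adjacent. The region $S$ is *regular* if, for some such partition:

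- $S$ is a union of tiles whose adjacency graph is connected;
- any two of its tiles containing states at distance at most $4\lambda$ are joined in this graph by a path of at most 100 edges.

Give each edge unit resistance. Let $\rho$ be the largest effective resistance between two tiles, or 2 if that is larger.

We assume that $S$ is regular. Every rectangle with sides at least $\lambda$ is regular. A square has $\rho=O(\log|S|)$, and a corridor of length $L$ and width $\lambda$ has $\rho=\Theta(L/\lambda)$. We use Dirichlet's principle [15]: the reciprocal of the resistance between $Q_1$ and $Q_2$ is the minimum of $\sum_{Q\sim Q'}(\tau_Q-\tau_{Q'})^2$ subject to $\tau_{Q_1}=1$ and $\tau_{Q_2}=0$.

### D. Problem Statement

We seek the typical size, under the belief, of the best global bound

$$\Delta^*=\max_{s,\bar s,a}|\theta(s,a)-\theta(\bar s,a)|.$$

We also ask how small an estimate $\hat\theta$ can make the error $e_{\max}=\max_{s,a}|\hat\theta(s,a)-\theta(s,a)|$.

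### E. Notation

Different actions are independent under the belief. Fix one, and put $f_x=\theta(x,a)/\Delta$ and $D=1/\Delta\ge2$. Then $f$ is uniform on the polytope

$$\mathcal K=\{f\in[0,D]^S:|f_x-f_y|\le1\text{ whenever }d(x,y)\le\lambda\}.$$

For $X\subseteq S$, let $\overline f(X)$ and $\underline f(X)$ be the maximum and minimum of $f$ on $X$. Put

$$\operatorname{osc}(X)=\overline f(X)-\underline f(X),\qquad\operatorname{def}(X)=1-\operatorname{osc}(X).$$

Any two states in the union of two adjacent tiles see each other. We ignore equalities between values that occur with probability zero.

The *free law* is the uniform law obtained by dropping the constraint $0\le f\le D$ and identifying $f$ with $f+\mathbf 1$. With respect to their free law, the differences $f_x-f_y$ under the belief have density proportional to

$$(D-\operatorname{osc}(S))_+.\tag{2}$$

## III. Global Similarity from Local Side Information

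Cut each interval of Definition 1 into $k$ nearly equal parts, where $k$ is an absolute constant chosen in Lemma 3. This divides each tile $Q$ into $k^2$ *patches*. Let $B_Q$ be the lower-left one. The following proposition shows that the minima of distant patches are very close.

*Proposition 1:* If $n_V\ge C\log|S|$ and $D\le2|S|$, then for all tiles $Q_1,Q_2$,

$$\operatorname{Var}\big(\underline f(B_{Q_1})-\underline f(B_{Q_2})\big)\le C\rho/n_V^2.$$

*Theorem 1:* There is an absolute constant $C_0$ with the following property. Let $S$ be regular, $n_V\ge C_0\log|S|$, $\delta\in(0,1)$, and

$$\gamma=\frac{C_0\sqrt\rho\,\log(|S||A|/\delta)}{n_V}.$$

With probability at least $1-\delta$ under the belief, every action $a$ satisfies

$$(1-\gamma)\Delta\le\max_{s,\bar s}|\theta(s,a)-\theta(\bar s,a)|\le(1+\gamma)\Delta.$$

The hypothesis on $n_V$ lets us assume that $\lambda$ is large compared with $k$. Patches then have sides between $\lambda/(16k)$ and $\lambda/(2k)$, and contain at least two states.

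### A. Proof of Proposition 1

We use three lemmas. The first shows that a large subset of a tile uses nearly the full width allowed to it. The second represents a variance by a vector field. The third compares this field at the minima of adjacent patches.

*Lemma 1:* For every nonempty subset $X$ of a tile and every $t>0$,

$$\Pr(\operatorname{def}(X)\ge t)\le Ce^{-t|X|/5}.$$

*Proof:* Let $t\le1$ and consider the event $t\le\operatorname{def}(X)<2t$. We map it into $\mathcal K$ with bounded multiplicity while expanding volume.

By the symmetry $f\mapsto D-f$, at the cost of a factor 2 we may assume that the midpoint of $[\underline f(X),\overline f(X)]$ is at least $D/2$. Round this midpoint up to a level $\ell\in D/2+(t/4)\mathbb Z$. With $g_x=|f_x-\ell|$ and $w=1/2-t/4$, we have

$$1/2-t<\max_{x\in X}g_x\le w.\tag{3}$$

*Reflection.* Link mutually visible states $x,y$ if $g_x+g_y>1$. Linked states lie on the same side of $\ell$. Mark each component of links that contains a state $x$ within distance $\lambda$ of $X$ with $g_x>1/2$.

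The states within distance $\lambda$ of $X$ are covered by 16 squares of side $0.6\lambda$. In each square, all states with $g_x>1/2$ are linked. Hence at most 16 components are marked.

Replace $f$ by $\ell-g$ on the marked components. The result lies in $[0,D]^S$ because $\ell\ge D/2$. Visible states now on the same side of $\ell$ differ by $|g_x-g_y|\le1$. Those on opposite sides are not linked, so they differ by $g_x+g_y\le1$. Thus the result is in $\mathcal K$, and it is at most $\ell+1/2$ within distance $\lambda$ of $X$.

The operation preserves $g$, and therefore the marked components. For fixed $\ell$, it is a piecewise isometry of multiplicity at most $2^{16}$.

*Stretching.* To each value on $X$, apply the increasing affine map from $[\ell-w,\ell+w]$ onto $[\ell-1/2,\ell+w]$. This lowers values by at most $t/4$, and never below $\ell-1/2$. All their neighbors are at most $\ell+1/2$, so the result is in $\mathcal K$. The Jacobian is at least $(1+t/4)^{|X|}\ge e^{t|X|/5}$.

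By (3), in the final configuration one of $\overline f(X)-\ell$ and $\ell-\underline f(X)$ lies in $(1/2-5t/4,\,1/2]$. This leaves at most 10 possibilities for $\ell$. Comparing volumes gives

$$\Pr(t\le\operatorname{def}(X)<2t)\le20\cdot2^{16}e^{-t|X|/5}.$$

If $t|X|\ge5$, sum this over $t,2t,4t,\dots$. Otherwise the claim is trivial. ∎

To treat the constraint $f_x\ge0$ like the others, add a fictitious state $\star$, visible from everywhere, with $f_\star=1$. Let $x^+$ maximize $f$ on $\mathcal V(x)\cup\{\star\}$. Then $\sigma_x=f_x-f_{x^+}+1$ is the amount by which $f_x$ alone can be lowered.

*Lemma 2:* Let $\varphi$ be a Lipschitz function on $\mathcal K$ with variance $\Sigma$. There is a field $F\in H^1(\mathcal K;\mathbb R^S)$ with the following properties. Put $F_\star=0$, $\mathcal E_x=\mathbb E|\nabla F_x|^2$, and $q_x=|F_x-F_{x^+}|/\sigma_x$. Then

$$\Sigma=\mathbb E[\nabla\varphi\cdot F],\qquad\sum_x\mathcal E_x\le\Sigma,\qquad\mathbb E|F|^2\le|S|D^2\Sigma,\qquad\mathbb Eq_x^2\le8\mathcal E_x.$$

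*Proof:* Let $u$ solve $-\operatorname{div}\nabla u=\varphi-\mathbb E\varphi$ with zero normal derivative. On a bounded convex domain, this solution belongs to $H^2$ and satisfies

$$\int\sum_{x,y}(\partial_x\partial_yu)^2\le\int(\operatorname{div}\nabla u)^2;$$

see [16, Thm. 3.1.1.1, and Thm. 3.2.1.3 with its proof]. Take $F=\nabla u$. The first two claims follow.

The Poincaré constant of a convex domain is at most its squared diameter [17]. Hence

$$\mathbb E|F|^2=\operatorname{Cov}(\varphi,u)\le\big(\Sigma\,|S|D^2\,\mathbb E|F|^2\big)^{1/2},$$

which is the third claim.

Now fix all coordinates except $f_x$. This fixes $x^+$. The lower end of the resulting chord lies on the facet $f_{x^+}-f_x=1$, where the boundary condition says $F_x=F_{x^+}$. Hardy's inequality states that $\int_0^b\psi(r)^2r^{-2}dr\le4\int_0^b\psi'(r)^2dr$ when $\psi(0)=0$. Applying it on almost every chord gives

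$$\mathbb Eq_x^2\le4\mathbb E(\partial_xF_x-\partial_xF_{x^+})^2\le8\mathbb E\sum_y(\partial_xF_y)^2=8\mathcal E_x.$$

The last step uses the symmetry of the Hessian. ∎

For a patch $B$, let $y_B$ minimize $f$ on $B$, and put $h(B)=\mathbb EF_{y_B}$.

*Lemma 3:* For a suitable absolute constant $k$, any two patches $B,B'$ sharing a side satisfy

$$|h(B)-h(B')|\le\frac C{\lambda^2}\Big(\sum_{x\in B\cup B'}\mathcal E_x\Big)^{1/2}+Ce^{-c\lambda^2}\big(\mathbb E|F|^2\big)^{1/2}.$$

*Proof:* Write $y=y_B$ and $y'=y_{B'}$. We perturb $f$ so that $y$ and $y'$ have the same highest neighbor, and then apply Lemma 2.

*Step 1: a local ceiling.* Let $W$ be the set of states within distance $\lambda$ of all states of $B\cup B'$. Let $Z$ be the set of those within distance $\lambda$ of some but not all. The set $W$ contains $B\cup B'$ and the tile $Q_0$ containing $B$. The set $Z$ lies in an annulus with radii $\lambda\pm2\lambda/k$, so $|Z|\le C\lambda^2/k$ with $C$ independent of $k$. Fix $k$ so that

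$$30|Z|\le c_1\lambda^2,\qquad c_1=(1280\cdot201^2)^{-1}.$$

In particular, $|Q\setminus Z|\ge\lambda^2/128$ for every tile $Q$. Define

$$M=\max\{1,\overline f(W)\},\qquad\beta=\sum_Q\operatorname{def}(Q\setminus Z),$$

where the sum is over the at most $201^2$ tiles within 100 steps of $Q_0$. Neither $M$ nor $\beta$ depends on the values on $Z$. Lemma 1 and Hölder's inequality give

$$\mathbb Ee^{c_1\lambda^2\beta}\le C.\tag{4}$$

Every value in a tile $Q$, or in a tile adjacent to $Q$, is at most

$$\underline f(Q\setminus Z)+1=\overline f(Q\setminus Z)+\operatorname{def}(Q\setminus Z).$$

Iterating along a shortest path of tiles from $Q_0$, and using regularity, we obtain

$$f_z\le M+\beta\quad\text{for every }z\text{ in }Z\text{ or visible from }Z.\tag{5}$$

Let $G=\{\beta\le1/2\}$. By (4), $\Pr(G^c)\le Ce^{-c_1\lambda^2/2}$. By Cauchy–Schwarz, the contribution of $G^c$ to $\mathbb E|F_y-F_{y'}|$ is at most the second term of the lemma.

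*Step 2: few values on $Z$ are high.* Let $J=\{z\in Z:f_z>M-\beta\}$ and $N=|J|$. Given all other coordinates, $f_z$ is uniform on an interval. By (5), its lower end is at most $M+\beta-1$ and its upper end is at most $M+\beta$. On $G$, the conditional probability that $z\in J$ is therefore at most $2\beta$.

Given the values outside $Z$, any fixed $J_0\subseteq Z$ is thus contained in $J$ with probability at most $(2\beta)^{|J_0|}$. Since $16^N=\sum_{J_0\subseteq J}15^{|J_0|}$, (4) yields

$$\mathbb E[1_G16^N]\le\mathbb E(1+30\beta)^{|Z|}\le C.\tag{6}$$

*Step 3: lowering the high values.* For $f\in G$ and $r\in[0,1]$, define $\Psi_rf$ by

$$(\Psi_rf)_z=f_z-\tfrac r2(f_z-M+\beta)_+\qquad(z\in Z),$$

leaving the other coordinates unchanged. The same 1-Lipschitz map acts on all of $Z$. No value is lowered below $M-\beta$, and $M-\beta\ge M+\beta-1\ge0$. Hence (5) shows that $\Psi_rf\in\mathcal K$.

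The map $\Psi_r$ is injective and has Jacobian at least $2^{-N}$. Thus, for every measurable $\Phi$,

$$\mathbb E[1_G2^{-N}\Phi(\Psi_rf)^2]\le\mathbb E\Phi^2.\tag{7}$$

The path $r\mapsto\Psi_rf$ has speed at most $\beta\sqrt N$ and does not change $y$ or $y'$.

In $\Psi_1f$, all values on $Z$ are at most $M$. So $y$ and $y'$ have the same highest neighbor, namely the maximizer on $W\cup\{\star\}$. In this configuration, $\sigma_y=\underline f(B)-M+1\le\operatorname{def}(B)$, and likewise $\sigma_{y'}\le\operatorname{def}(B')$. Therefore

$$|F_y-F_{y'}|(\Psi_1f)\le\operatorname{def}(B)\,q_y(\Psi_1f)+\operatorname{def}(B')\,q_{y'}(\Psi_1f).$$

Put $\xi=\operatorname{def}(B)+\operatorname{def}(B')+\beta$ and $\Phi=\big(\sum_{x\in B\cup B'}(q_x^2+|\nabla F_x|^2)\big)^{1/2}$. Integrating along the path gives, almost everywhere on $G$,

$$|F_y-F_{y'}|(f)\le2\xi\sqrt{1+N}\Big(\Phi(\Psi_1f)+\int_0^1\Phi(\Psi_rf)\,dr\Big).$$

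Integration along the path is valid for smooth fields, and extends to $H^1$ by density and (7).

Cauchy–Schwarz, (7), and $(1+N)2^N\le4^N$ now give

$$\mathbb E[1_G|F_y-F_{y'}|]\le4\big(\mathbb E[1_G\xi^24^N]\big)^{1/2}\big(\mathbb E\Phi^2\big)^{1/2}.$$

Lemma 1 and (4) show that $\mathbb E\xi^4\le C\lambda^{-8}$. With (6), this gives $\mathbb E[1_G\xi^24^N]\le C\lambda^{-4}$. Finally, $\mathbb E\Phi^2\le9\sum_{x\in B\cup B'}\mathcal E_x$ by Lemma 2. ∎

We now prove Proposition 1. Apply Lemma 2 to $\varphi=\underline f(B_{Q_1})-\underline f(B_{Q_2})$. The gradient of $\underline f(B)$ is the coordinate vector of $y_B$, so

$$\Sigma=h(B_{Q_1})-h(B_{Q_2}).$$

Square the bound of Lemma 3 and sum over adjacent patches. Using $D\le2|S|$ and $n_V\ge C\log|S|$, we get

$$\sum_{B\sim B'}(h(B)-h(B'))^2\le C\big(\lambda^{-4}+|S|^4e^{-c\lambda^2}\big)\Sigma\le C\lambda^{-4}\Sigma.$$

The lower-left patches of adjacent tiles are joined by edge-disjoint straight paths of $k$ edges. So the same bound, multiplied by $k$, holds for $\sum_{Q\sim Q'}(h(B_Q)-h(B_{Q'}))^2$. Dirichlet's principle gives $\Sigma^2\le C\rho\lambda^{-4}\Sigma$, as required. ∎

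### B. Proof of Theorem 1

First suppose that $D\le2|S|$. For $B=B_{Q_1}$ and $B'=B_{Q_2}$, let

$$\zeta=\underline f(B)-\overline f(B')+1=\underline f(B)-\underline f(B')+\operatorname{def}(B').$$

The symmetry $f\mapsto D-f$ gives $\mathbb E\underline f(B)=(D-1+\mathbb E\operatorname{def}(B))/2$, and similarly for $B'$. By Lemma 1 and Proposition 1, $\mathbb E\zeta^2\le b^2$ with $b=C\sqrt\rho/n_V$.

The function $\zeta$ is concave in $f$. By the Brunn–Minkowski inequality, $p(t)=\Pr(\zeta\ge t)$ is log-concave. Chebyshev's inequality gives $p(-2b)\ge3/4$ and $p(2b)\le1/4$. Hence, for $t\ge2b$,

$$p(t)\le\tfrac14\,3^{-(t-2b)/(4b)}\le e^{-t/(4b)}.$$

For $x\in Q_1$ and $x'\in Q_2$,

$$f_x-f_{x'}\le(\underline f(B)+1)-(\overline f(B')-1)=1+\zeta.$$

A union bound over pairs of tiles gives

$$\Pr(\operatorname{osc}(S)\ge1+t)\le C|S|^2e^{-ctn_V/\sqrt\rho}\qquad(t\ge0).\tag{8}$$

Always $\operatorname{osc}(S)\le|S|$. For $D\ge2|S|$, the normalized density (2) therefore lies in $[1/2,2]$. Comparison with the case $D=2|S|$ extends (8) to all $D$, and extends both (8) and Lemma 1 to the free law.

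Lemma 1, applied to one tile, also gives $\Pr(\operatorname{osc}(S)\le1-t)\le Ce^{-ctn_V}$. Take $t=\gamma$ and a union bound over actions. ∎

## IV. Limits of Local Side Information

The excess $\gamma$ contains the factors $\log|S|$ and $\sqrt\rho$. We show that each of them separately gives a lower bound.

*Theorem 2:* Let $S$ be regular. Under the belief:

(a) For $0<t\le1/16$,

$$\Pr(\Delta^*\le(1+t)\Delta)\le\frac{4e^{16tn_V}}{t|S|}.$$

(b) If $n_V\ge C\sqrt\rho\log|S|$, then for all $t>0$,

$$\Pr(\Delta^*\le(1+t)\Delta)\le\frac{C(tn_V+\log\rho)}{\sqrt\rho}.$$

In (a), take $t=\min\{1/16,\ \log|S|/(64n_V)\}$. If $n_V\le\sqrt{|S|}$, the bound tends to zero as $|S|$ grows. Thus $n_V=O(\log|S|)$ leaves a constant relative excess. On growing squares with fixed $|A|$ and $C_0\log|S|\le n_V\le\sqrt{|S|}$, with probability tending to one,

$$\frac{c\log|S|}{n_V}\le\frac{\Delta^*}{\Delta}-1\le\frac{C\log^{3/2}|S|}{n_V}.\tag{9}$$

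Part (b) shows that the shape of the region matters. In a long corridor satisfying its hypothesis, the excess is $\sqrt L/\lambda^{5/2}$ up to a logarithmic factor.

It suffices to prove both parts for one action.

### A. Proof of Theorem 2(a)

Suppose $\operatorname{osc}(S)\le1+t$. At the cost of a factor 2, assume that the midpoint of $[\underline f(S),\overline f(S)]$ is at most $D/2$. Let $\ell\le D/2$ be the point of $D/2+t\mathbb Z$ nearest to it. Then $|f_x-\ell|\le1/2+t$ for all $x$. For $z\in S$, modify $f$ as follows.

- On $\mathcal V(z)$, replace each value $v<\ell$ by $\ell-(1-8t)(\ell-v)$.
- Map $f_z$ affinely from $[\ell-1/2-t,\ \ell+1/2+t]$ onto $[\ell+1/2+2t,\ \ell+1/2+3t]$.

The values on $\mathcal V(z)$ become at least $\ell-1/2+3t$, so the constraints at $z$ hold. The first map is 1-Lipschitz and moves values toward $\ell$, which is within 1 of every original value. So the other constraints hold too. Since $D\ge2$, the result is in $\mathcal K$.

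For fixed $(z,\ell)$, the modification is injective with Jacobian at least $e^{-16tn_V}t/2$. In the image, $z$ is the maximizer of $f$, and $f_z$ determines $\ell$. The images for different $(z,\ell)$ are thus disjoint up to null sets. Summing their volumes proves (a). ∎

### B. Proof of Theorem 2(b)

We may assume that $\rho$ exceeds a large constant, since otherwise the bound is trivial. Work under the free law. By (8), the event $G=\{\operatorname{osc}(S)<5/4\}$ fails with probability at most $|S|^{-4}$. The normalized density (2) is then at most 6 for every $D\ge2$, so a bound under the free law suffices.

*Step 1: a field for each tile.* Let $x^-$ minimize $f$ on $\mathcal V(x)$. Given the other coordinates, $f_x$ ranges over

$$I_x=[\overline f(\mathcal V(x))-1,\ f_{x^-}+1].$$

For a tile $Q$, let $v^Q_x$ be affine in $f_x$, equal to $1_Q(x)$ at the lower end of $I_x$ and to $1_Q(x^-)$ at the upper end. Then $v_x^Q\ge0$ and $\sum_Qv^Q_x=1$. The component $v_x^Q$ vanishes unless $x$ is within distance $\lambda$ of $Q$.

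Let $Q^*$ be the set of states within distance $2\lambda$ of $Q$. Define

$$\chi_Q=\min\{1,(6-4\operatorname{osc}(Q^*))_+\},\qquad Y_Q=\sum_x\partial_x(\chi_Qv^Q_x).$$

The variable $Y_Q$ depends only on differences of values on $Q^*$. Where $\chi_Q>0$, the relevant intervals $I_x$ have length at least $1/2$. Hence $|Y_Q|\le Cn_V$.

Let $\psi$ be a bounded function of the differences that is Lipschitz in the values on $Q^*$. Integration by parts along coordinate chords gives

$$\mathbb E[\psi Y_Q]=-\mathbb E[\chi_Qv^Q\cdot\nabla\psi].\tag{10}$$

Indeed, the facet $f_x-f_y=1$ occurs as the upper end of chords in direction $x$, and as the lower end of chords in direction $y$. On this facet $v^Q_x=v^Q_y=1_Q(y)$, so the two boundary terms cancel.

*Step 2: combining the fields.* Put $\Gamma_{QQ'}=\mathbb E[Y_QY_{Q'}]$, so that $|\Gamma_{QQ'}|\le Cn_V^2$. Taking $\psi=Y_{Q'}$ in (10) shows that $\Gamma_{QQ'}=0$ for tiles more than $4\lambda$ apart. On $G$ we have $\sum_QY_Q=0$, so the row sums of $\Gamma$ are at most $Cn_V^2|S|^{-3}$ in absolute value.

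Choose tiles $Q_1,Q_2$ at resistance $\rho$. Let $\tau$ be the minimizer in Dirichlet's principle, which has values in $[0,1]$. For $Y=\sum_Q\tau_QY_Q$,

$$\mathbb EY^2=\sum_Q\tau_Q^2\sum_{Q'}\Gamma_{QQ'}-\frac12\sum_{Q,Q'}\Gamma_{QQ'}(\tau_Q-\tau_{Q'})^2\le\frac{Cn_V^2}\rho.$$

The first sum is bounded using $\rho\le|S|$. For the second, regularity joins each contributing pair by a path of at most 100 edges, and each edge is used a bounded number of times.

*Step 3: anticoncentration.* Let $v=\sum_Q\tau_Q\chi_Qv^Q$ and $\varphi=\underline f(Q_1)-\underline f(Q_2)$. Always $v\cdot\nabla\varphi\ge-1$. On $G$, each $v_x$ is a convex combination of the values of $\tau$ on the tiles of $x$ and $x^-$. These differ by at most $100/\sqrt\rho$, so $v\cdot\nabla\varphi\ge1/2$ on $G$.

Apply (10) to $\psi=\max\{-r,\min\{\varphi,r\}\}$ and sum with weights $\tau_Q$. This yields

$$\Pr(|\varphi|<r)\le2r(\mathbb EY^2)^{1/2}+3|S|^{-4}.$$

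If $\operatorname{osc}(S)\le1+t$, then $|\varphi|\le t+\max_i\operatorname{def}(Q_i)$. By Lemma 1, this maximum is below $C\log\rho/n_V$ except with probability $C/\rho$. Taking $r=t+C\log\rho/n_V$ completes the proof. ∎

## V. Sample Bounds

The *pooled estimate* sets $\hat\theta(s,a)$, for every $s$, to the fraction of slips in the first $m$ executions of $a$. It is the indirect sampling of [1] with all weights equal to one, even for states that were never compared. Probabilities in the next theorem are over both the belief and the samples.

*Theorem 3:* Under the assumptions of Theorem 1, let $\eta=\sqrt{\log(2|A|/\delta)/(2m)}$. Each of the following holds with probability at least $1-2\delta$.

(a) If an agent executes each action $m$ times, at any adaptively chosen states, the pooled estimate has $e_{\max}\le(1+\gamma)\Delta+\eta$.

(b) If, in addition, it never repeats a state-action pair, then $e_{\max}\le(1/2+\gamma)\Delta+\eta+1/m$.

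(c) If $\gamma<1/4$, any given agent that tries at most half of the state-action pairs has $e_{\max}>(1/2-2\gamma)\Delta$, whatever estimator it uses.

For $\gamma\le1/2$, part (a) gives accuracy $2\Delta$ after cycling through the actions for $O(|A|\Delta^{-2}\log(2|A|/\delta))$ steps. When $\gamma$ and $\eta/\Delta$ are small, parts (b) and (c) show that pooling is nearly optimal among agents that try at most half of the pairs.

These bounds also apply to planning. Suppose known rewards in $[0,R_{\max}]$ are collected at times $0,\dots,H$. Under any policy, the true and estimated models can be coupled to agree up to time $j$ except with probability $je_{\max}$. So an optimal policy for the estimate loses at most $H(H+1)R_{\max}e_{\max}$ in the true environment.

Without the belief, the same side information is worth much less.

*Proposition 2:* Let $\Delta\le1/20$. Suppose an agent takes at most $T$ samples, at states of its choice, and achieves $e_{\max}\le2\Delta$ with probability at least $3/4$ for every $\theta$ satisfying (1). Then $T\ge c|S||A|/(n_V\Delta^2)$.

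### A. Proof of Theorem 3

For (a), condition on $\theta$. By the Azuma–Hoeffding inequality, except with probability $\delta$, each pooled frequency is within $\eta$ of the average slip rate at the sampled states. Theorem 1 completes the argument.

For (b) and (c), condition instead on the event $\Delta^*\le(1+\gamma)\Delta$. Condition also on the location $z_a$ and value $\vartheta_a$ of the smallest slip rate of each action. Put $w_a=\min\{\Delta,1-\vartheta_a\}$. All slip rates of $a$ lie in $[\vartheta_a,\ \vartheta_a+w_a+\gamma\Delta]$.

For $s\ne z_a$, given all the other slip rates, $\theta(s,a)$ is uniform on an interval whose ends lie in

$$[\vartheta_a,\ \vartheta_a+\gamma\Delta]\quad\text{and}\quad[\vartheta_a+w_a,\ \vartheta_a+w_a+\gamma\Delta].\tag{11}$$

This remains true given any history in which $(s,a)$ was not tried, because the likelihood of that history does not involve $\theta(s,a)$.

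In (b), all but at most one execution of $a$ therefore have conditional slip probability in $[\vartheta_a+w_a/2,\ \vartheta_a+w_a/2+\gamma\Delta]$. Every point of this interval is within $(1/2+\gamma)\Delta$ of every slip rate of $a$. The Azuma–Hoeffding inequality proves (b).

In (c), the lower bound of Theorem 1 lets us assume that $w_a\ge(1-\gamma)\Delta$ for all $a$. By (11), the conditional intervals then have length at least $(1-2\gamma)\Delta$. Given the full history, at least $|S||A|/2-|A|\ge|S|/4$ untried pairs have $s\ne z_a$.

Given the other slip rates, each such rate is within $(1/2-2\gamma)\Delta$ of its estimate with probability at most $(1-4\gamma)/(1-2\gamma)\le1-2\gamma$. All of them are that close with probability at most $e^{-\gamma|S|/2}$. Since $|S|\ge cn_V$ and $C_0$ is large, this is at most $\delta$. ∎

### B. Proof of Proposition 2

Compare $\theta\equiv1/2$ with one alternative for each pair $(z,a)$. The alternative changes only action $a$, setting

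$$\theta(s,a)=\tfrac12+\Delta\big(5-\lceil d(s,z)/\lambda\rceil\big)_+.$$

It satisfies (1), is at most $3/4$, and differs from $1/2$ by $5\Delta$ at $z$. The agent must therefore distinguish it from $\theta\equiv1/2$ with total variation distance at least $1/2$.

Each sample is affected by at most $Cn_V$ alternatives, and contributes at most $C\Delta^2$ to the Kullback–Leibler divergence from each. For some alternative, the total divergence is thus at most $CTn_V\Delta^2/(|S||A|)$. Pinsker's inequality requires it to be at least $1/2$. ∎

## VI. Conclusion & Future Work

Under the conditioned uniform belief, a square survey of polylogarithmic radius gives nearly the same similarity bound as a comparison of all pairs of states. On other regular regions with a sufficiently large radius, the loss is governed by effective resistance.

We have not closed the factor $\sqrt{\log|S|}$ between the two sides of (9). Our constants are large, so the results do not address radii as small as those simulated in [1]. The proofs also use one unknown parameter per state-action pair and one common bound $\Delta$. Fully unknown transition vectors and pair-dependent bounds remain to be treated.
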